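# Convergence threshold of Matrix-Product Belief Propagation for continuous variables on trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Basis-MPBP estimates marginals of stochastic dynamics with continuous variables by expanding messages in a basis of size parameter $K$ and truncating them to bond dimension $d$. Each truncation is controlled in $L^2$, and the method is expected to become exact on trees as $d,K\to\infty$. Here it is determined when this is true, for variables on a circle, the Fourier basis and one SVD truncation per message. For a time horizon $T\ge2$, the method converges for all possibly reweighted models of Sobolev smoothness $s$ on all finite trees if and only if $s\ge T/2$. Below this threshold, the estimate of a bounded observable can tend to infinity along even bond dimensions while the discarded weight tends to zero. For any finite order of differentiability and $T$ large enough, this happens for a nearly uniform Markov dynamics on seven nodes. For uniformly analytic and uniformly positive weights, on a hub with $c\ge3$ legs of length two, the truncation tolerance needed in the worst case is $T^{-(1/2-1/c+o(1))T}$. Finally, a diagonal rescaling of the Fourier coefficients before the SVD is shown to restore convergence on every finite tree, at every horizon, as soon as $s\ge1/2$.

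## I. Introduction

Marginals of Markov processes on a tree can be computed exactly by passing messages that are functions of whole trajectories [2,3]. These messages have $2(T+1)$ arguments and must be compressed. Matrix-product states were introduced for this purpose in [4], and Matrix-Product Belief Propagation (MPBP) [5] extended them to reweighted dynamics. With discrete variables a finite bond dimension is already exact, so convergence is not in question.

Florio and Braunstein [1] recently extended MPBP to continuous variables by means of a basis expansion. They bound the $L^2$ error of each truncation, and describe the resulting method, Basis-MPBP, as exact on acyclic graphs in the limit $d,K\to\infty$. This conclusion does not follow from the bound. A node of degree $c$ multiplies $c$ functions of its own trajectory, and for $c\ge3$ such a product is not controlled by the $L^2$ norms of its factors. We therefore ask for which models the limit is exact.

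Several related results are known. Noorshams and Wainwright [6] proved guarantees for orthogonal-series Belief Propagation on trees, in a setting without low-rank compression. The $L^2$ error of the SVD sweep is well understood [7,8], also for functions of mixed smoothness [9]. SVD truncations inherit Sobolev regularity [10]. Hackbusch [11] combined this with interpolation to obtain pointwise bounds, assuming a smoothness proportional to the number of variables; our sufficient conditions use his idea. In the other direction, the singular expansion of a merely continuous bivariate kernel can diverge pointwise [12], and keeping the largest Fourier coefficients of a function can fail in $L^p$ [13]. That $L^2$ is not the natural norm for stochastic matrix-product states was stressed in [14].

These results leave the question open, because messages are very special functions. They are built from factors that are local in time, so their smoothness is of mixed type, and one could expect a fixed smoothness to suffice at every horizon.

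Here it is shown that this expectation is false. The SVD sweep itself destroys the mixed smoothness, and the required regularity grows linearly with $T$. We determine the threshold, find its counterpart for analytic weights, and remove the dependence on $T$ by a weighted SVD. Performing the SVD in a mixed Sobolev norm was considered by Ali and Nouy [15]. Our weights come from an inequality of Lieb and Beckner [16].

Section II fixes the algorithm and the classes of models. Section III describes the dynamics behind the lower bounds, and Section IV states the results. The detailed calculations are in the appendices.

## II. Models and methods

Let $\mathcal G$ be a finite tree with $N$ nodes and degrees $c_i$, and let $T\ge2$. States $x_i^t$ lie in $\mathbb T=\mathbb R/\mathbb Z$, and $\overline x_i=(x_i^0,\dots,x_i^T)$. As in [1], trajectories have density

$$
P(\overline{\boldsymbol x})=\frac1Z\prod_iF_i,\qquad F_i=f_i^0(x_i^0)\prod_{t=1}^Tf_i^t(x_i^t,x_i^{t-1},\boldsymbol x_{\partial i}^{t-1}),
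\tag{1}
$$

with bounded non-negative weights and $Z>0$. Define

$$
\mathcal U_{ij}[F;(\mu_k)](\overline x_i,\overline x_j)=\int F\prod_{k\in\partial i\setminus j}\mu_k(\overline x_k,\overline x_i)\,\mathrm d\overline x_k .
$$

The exact messages satisfy $\mu_{ij}=\mathcal U_{ij}[F_i;(\mu_{ki})]$. The same integral over all neighbors of a node $o$ is denoted by $\mathcal U_o$. After normalization it gives the marginal $P_o$ of $\overline x_o$.

### A. Basis expansion and truncation

Let $u_\alpha(x)=e^{2\pi i\alpha x}$, and let $\Pi_K$ keep the frequencies $|\alpha|\le K$ in every variable. The value $K=\infty$ is allowed and means that nothing is projected out.

The pair $(x_i^t,x_j^t)$ is called site $t$. Cut $t$ separates the sites $\le t$ from the sites $>t$. The SVD sweep $R_d$ visits the cuts $t=T-1,\dots,0$, as in [1]. At each cut it keeps the $d$ largest singular values of the current function, with ties broken arbitrarily. The four steps of [1, Sec. II A] then read

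$$
\tilde\mu_{ij}=R_d\,\Pi_K\,\mathcal U_{ij}[F_i^K;(\tilde\mu_{ki})],\qquad F_i^K=\prod_{t=0}^T\Pi_Kf_i^t .
\tag{2}
$$

The estimate $\tilde P_o$ is $\mathcal U_o[F_o^K;(\tilde\mu_{ko})]$, evaluated without further truncation and normalized to unit integral. Only messages directed towards $o$ matter, and (2) determines them recursively from the leaves. Normalizing the messages would not change $\tilde P_o$.

A run *meets the tolerance* $\varepsilon$ if each sweep on these messages changes its input $U$ by at most $\varepsilon\|U\|_2$ in $L^2$. In statements about tolerances, the retained ranks may vary from cut to cut.

### B. Smoothness and degree

A model is *$s$-regular* if, for every weight $f_i^t$ with $t\ge1$ and every neighbor $j$, the norm

$$
\|f\|_{H^s}^2=\sum_\alpha(1+|\alpha|)^{2s}|\hat f_\alpha|^2,
$$

taken in the variable $x_j^{t-1}$, is bounded uniformly in the other variables. Lipschitz weights, for instance, are $1$-regular.

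Two classes are used to follow the dependence on $T$. In both, $B>1$ and $B^{-1}\le f_i^t\le B$.

- In $\mathcal S(B)$, the above norms with $s=1/2$ are at most $B$.
- In the analytic class $\mathcal A(\xi,B)$, with $\xi>0$, the same holds with $e^{2\xi|\alpha|}$ in place of $1+|\alpha|$.

The tree enters through the exponents

$$
p_o=\max\Big\{2,\ c_o,\ \max_{i\ne o}2(c_i-1)\Big\},\qquad \gamma_o=\frac12-\frac1{p_o}.
\tag{3}
$$

### C. Weighted truncation

Fix a finite $p>p_o$. Let $\mathcal W$ multiply each Fourier coefficient of a message by

$$
\prod_t\sqrt{1+(p-2)|\alpha_t|},
$$

where $\alpha_t$ is the frequency of the receiving variable $x_j^t$. The *weighted method* replaces $R_d$ in (2) by $\mathcal W^{-1}R_d\mathcal W$, and its tolerance refers to the sweep applied to $\mathcal WU$. In practice, each coefficient matrix is multiplied by a scalar before the orthogonalization and truncation sweeps, and divided by it afterwards. The order of the computational cost is unchanged.

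## III. Application to a hub with hidden leaves

Let $\mathcal G_c$, with $c\ge3$, consist of a hub $o$ and $c$ legs, each made of a middle node and a leaf. Here $p_o=c$. The states of the hub, of a middle node and of a leaf are called $x$, $z$ and $w$.

### A. Transition weights

The dynamics is a superposition of finitely or infinitely many *scales* $j=1,2,\dots$. Its parameters are increasing powers of nine $n_j$, positive integers $L_j$, strictly decreasing numbers $\eta_j\in(0,1)$, and positive numbers $\sigma_j$ with

$$
\sigma_1\le1/20,\qquad\sigma_{j+1}\le\sigma_j/10 .
\tag{4}
$$

Set $a_0=b_0=1$ and

$$
a_j(z)=\sqrt2\cos(6\pi n_jz),\qquad b_j(z)=\sqrt2\cos(2\pi n_jz),\qquad\psi_j=\frac1{\sqrt{2L_j}}\sum_{1\le|\alpha|\le L_j}u_\alpha .
$$

The products $b_ha_k$, for $h,k\ge0$, are orthonormal. Indeed, each has unit norm, and their spectra are disjoint by uniqueness of balanced ternary expansions. The function $\psi_j$ is a spike with zero mean and unit $L^2$ norm. Choosing $c-1$ frequencies in $[1,L_j/c]$ and the last one opposite to their sum gives

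$$
\int\psi_j^c\ge(2L_j)^{-c/2}\lfloor L_j/c\rfloor^{c-1},
\tag{5}
$$

which is of order $L_j^{c/2-1}$.

Initially the nodes are independent. Leaves have density $1+\sum_j\eta_j^2b_j$, and the other nodes are uniform. With primes denoting the next time, the transition densities are

$$
\begin{aligned}
f_{\rm leaf}&=1+\sum_j\eta_j\,a_j(w)\,b_j(w'),\\
f_{\rm mid}&=1+\sum_ja_j(z)\,b_j(z')\Big[\sigma_j+\eta_ja_j(w)+\frac{\sigma_j}{\eta_j^2}\,b_j(w)\,\psi_j(x)\Big],\\
f_{\rm hub}&=1+\cos(2\pi x')\cos^2(\pi x)\sum_j\eta_j\prod_{k=1}^c\frac{(a_j+b_j+a_jb_j)(z_k)}5 .
\end{aligned}
\tag{6}
$$

Each integrates to one in the primed variable. The parameters will always be such that the sup norms of the terms are summable and the densities are positive.

Besides this *free* dynamics, we use the one *conditioned* on observing $z^T=1/8$ at every middle node. In the latter, the last factor $f_{\rm mid}$ is evaluated at $z'=1/8$, and $z^T$ is kept as a dummy variable. Note that $b_j(1/8)=1$ for all $j$.

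### B. Effect of the truncation

In the exact message from a middle node to the hub, each spike $\psi_j(x^t)$ costs a factor $\sigma_j$, and two spikes never occur at consecutive times. Across a cut, scale $j$ contributes a block close to

$$
\sigma_j\begin{pmatrix}1&1\\1&0\end{pmatrix},
$$

where the zero is what forbids consecutive spikes.

At $d=2m$, the sweep replaces the block of scale $m$ by its best rank-one approximation, all of whose entries are positive. The truncated message then contains a product of spikes at almost all times, at the price of a single factor $\sigma_m$. This term is tiny in $L^2$ and can be huge in $L^c$. Appendix C proves the following estimate.

**Proposition 1.** *Run (2) on the model (6) with $K=\infty$ and $d=2m$, where $m$ is one of the scales. Let $\tau=T-1$ for the free dynamics and $\tau=T$ for the conditioned one. Then*

$$
\int\cos(2\pi x_o^T)\,\tilde P_o\ \ge\ \Big(\frac{\eta_m}{4\cdot5^c}\Big)^{T}\sigma_m^c\,\Big(3^{-c}\int\psi_m^c\Big)^{\tau}.
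\tag{7}
$$

## IV. Results

### A. Weights of finite smoothness

**Theorem 1.** *For an $s$-regular model on a finite tree with $s>\gamma_oT$, one has $\|\tilde P_o-P_o\|_1\to0$ as $d,K\to\infty$, at any relative speed.*

**Theorem 2.** *Let $c\ge3$, $s\ge1/2$ and $0<\delta<1$. There is an $s$-regular time-homogeneous dynamics (6) on $\mathcal G_c$, with $L_m\to\infty$, whose initial and transition densities are within $\delta$ of $1$ and of class $C^r$ for every integer $0\le r\le s-1/2$, with the following property. For $d=2m$,*

$$
\int\cos(2\pi x_o^T)\,\tilde P_o\longrightarrow+\infty\qquad(m\to\infty),
$$

*uniformly over $K\in\{L_m,L_{m+1},\dots\}\cup\{\infty\}$, in each of these cases:*

*(a) the dynamics is free and $s<(\frac12-\frac1c)(T-1)$;*

*(b) the dynamics is conditioned and $s<(\frac12-\frac1c)T$.*

The proofs are in Appendices B and D. Since $\gamma_o=\frac12-\frac1c$ on $\mathcal G_c$, part (b) shows that the threshold of Theorem 1 is exact there whenever $\gamma_oT>1/2$. Letting the degree grow also settles the endpoint.

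**Corollary.** *Fix $T\ge2$. The method (2) converges at every node, for every $s$-regular model (1) on every finite tree, if and only if $s\ge T/2$.*

*Proof.* If $s\ge T/2$, Theorem 1 applies because $\gamma_o<1/2$. Otherwise, choose $s'$ with $\max(s,1/2)<s'<T/2$ and then $c$ with $s'<(\frac12-\frac1c)T$. Theorem 2(b), applied with $s'$, gives an $s$-regular counterexample. ∎

Taking $c=3$ and $s=r+1/2$ gives a single $C^r$ Markov dynamics on seven nodes for which the method diverges at every horizon $T\ge6r+5$. Since the discarded weight tends to zero, monitoring it does not detect the failure. Since $K=\infty$ is included, the failure is not caused by the basis expansion.

The order of the limits matters. If $d\to\infty$ first and $K\to\infty$ afterwards, the result is exact for all bounded weights (Appendix B).

### B. Analytic weights

Analytic models satisfy Theorem 1 at every horizon. The exponent $\gamma_o$ now determines how small the discarded weight must be.

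**Theorem 3.** *Fix a finite tree, a node $o$, $\xi>0$, $B>1$ and $\gamma>0$. Let $\mathrm{Er}(T)$ be the supremum of $\|\tilde P_o-P_o\|_1$ over models in $\mathcal A(\xi,B)$ and runs with $K=\infty$ that meet the tolerance $T^{-\gamma T}$.*

*(a) If $\gamma>\gamma_o$, then $\mathrm{Er}(T)\to0$ as $T\to\infty$.*

*(b) At the hub of $\mathcal G_c$, if $\gamma<\gamma_o$, then $\mathrm{Er}(T)\to\infty$. This already holds for $d=2$ and free time-homogeneous dynamics whose densities are trigonometric polynomials, chosen depending on $T$.*

In particular, no tolerance that is merely exponentially small in $T$ is sufficient for the whole class. The proof is in Appendices D and E.

### C. Weighted truncation

**Theorem 4.** *Consider the weighted method on a finite tree, with $p_o<p<\infty$.*

*(a) The error of a truncation, measured in $L^2$ in $\overline x_i$ and then in $L^p$ in $\overline x_j$, is at most the Euclidean norm of the discarded singular values. The constant is one for every $T$.*

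*(b) For every $1/2$-regular model and every $T$, $\|\tilde P_o-P_o\|_1\to0$ as $d,K\to\infty$, at any relative speed.*

*(c) There is a constant $C$, depending only on the tree, $p$ and $B$, with the following property. For models in $\mathcal S(B)$, every run with $K=\infty$ that meets a tolerance $\varepsilon\le C^{-T}$ has $\|\tilde P_o-P_o\|_1\le C^T\varepsilon$.*

The proof is in Appendix E. Part (b) covers all the counterexamples of Theorem 2.

## V. Conclusion

The exactness of Basis-MPBP on trees depends on the smoothness of the model. With the plain SVD, the requirement over all trees is $s\ge T/2$, and analytic models can need a superexponentially small tolerance. With the weighted SVD, $s\ge1/2$ suffices for convergence, and an exponentially small tolerance suffices on $\mathcal S(B)$.

The lower bounds are worst-case statements about continuous dynamical variables. They do not concern the Kinetic Ising computations of [1], where the spins are discrete. The additional truncations inside the recursive update for large degrees have not been analyzed, although on $\mathcal G_3$ no message update has more than two inputs. For the class of all trees of maximum degree $c\ge3$ and $T\ge4$, the results place the threshold between $(\frac12-\frac1c)T$ and $(\frac12-\frac1{2c-2})T$; its exact value remains open.

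## Appendix A: Truncation and update estimates

The following properties of the sweep are standard [7,10,11]. Let $\mathcal M_d$ be the set of functions of rank at most $d$ across every cut.

**Lemma 1.** *Let $g\in L^2$, and let $R$ be a sweep with any choice of ranks.*

*(i) $\|g-Rg\|_2^2$ is the sum of the squares of the discarded singular values.*

*(ii) $\|g-R_dg\|_2\le\sqrt T\operatorname{dist}(g,\mathcal M_d)$.*

*(iii) $\|\Lambda Rg\|_2\le\|\Lambda g\|_2$ for every Fourier multiplier $\Lambda$ acting on a single variable.*

*Proof.* A truncation at a cut can be written as an orthogonal projection acting on either side of that cut.

For (i), let $V$ be the right singular space retained at cut $t$. The removed piece lies in $L^2\otimes V^\perp$. Subsequent steps can be written on the left, so they preserve $L^2\otimes V$. Hence the removed pieces are mutually orthogonal.

For (ii), the steps preceding cut $t$ can be written on its right. They therefore do not increase its singular values, and the piece removed at cut $t$ has norm at most $\operatorname{dist}(g,\mathcal M_d)$.

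For (iii), write each step on the side that does not contain the variable in question. It is then a contraction on each Fourier component in that variable. ∎

Since $\bigcup_d\mathcal M_d$ is dense, (ii) gives

$$
g_n\to g\text{ in }L^2,\quad d_n\to\infty\quad\Longrightarrow\quad R_{d_n}g_n\to g\text{ in }L^2 .
\tag{A1}
$$

By (iii), truncated messages remain independent of $x_j^T$. They thus depend on only $T$ variables of the receiving node.

Let $\mathcal H$ be a Banach space of functions of these $T$ variables. Write $\|G\|_{q,\mathcal H}$ for the $L^q$ norm, over all remaining variables, of the $\mathcal H$ norm of $G$. For a message and $p\ge2$, set

$$
\|\mu\|_{(p)}=\Big\|\,\|\mu\|_{L^2(\overline x_i)}\Big\|_{L^p(\overline x_j)}\le\|\mu\|_{2,L^p},
\tag{A2}
$$

where the inequality is Minkowski's. Applying Cauchy–Schwarz in the variables $\overline x_k$ and then Hölder's inequality in $\overline x_i$ gives, for $2\le q\le\infty$,

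$$
\|\mathcal U_{ij}[F;(\mu_k)]\|_{2,\mathcal H}\le\|F\|_{q,\mathcal H}\prod_k\|\mu_k\|_{(p)}\qquad\text{if }\ \frac1q+\frac{c_i-1}p\le\frac12,
\tag{A3}
$$

$$
\|\mathcal U_o[F;(\mu_k)]\|_1\le\|F\|_q\prod_k\|\mu_k\|_{(p)}\qquad\text{if }\ \frac1q+\frac{c_o}p\le1 .
\tag{A4}
$$

For $i\ne o$, both conditions hold with $q=\infty$ if $p\ge p_o$, and with some finite $q$ if $p>p_o$.

## Appendix B: Proof of Theorem 1

Choose a finite $p>p_o$ and $s'$ with $T(\frac12-\frac1p)<s'<s$. Take $\mathcal H=H^s(\mathbb T^T)$, with squared norm $\sum_t\|\Lambda_t^sg\|_2^2$, where $\Lambda_t$ multiplies by $1+|\alpha_t|$.

Fourier partial sums over cubes are uniformly bounded and converge in $L^q$ for $1<q<\infty$, also for Hilbert-valued functions (the theorem of M. Riesz and its $\ell^2$-valued extension [17]). Hence $\Pi_Kf_i^t\to f_i^t$ in $L^q$ with values in $H^s(\mathbb T)$, for every finite $q$.

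Each variable $x_j^t$ occurs in exactly one factor of $F_i$, and

$$
\|g_0\otimes\dots\otimes g_{T-1}\|_{\mathcal H}\le\sqrt T\prod_t\|g_t\|_{H^s}.
$$

Telescoping the product and using Hölder's inequality yields

$$
\|F_i^K-F_i\|_{q,\mathcal H}\to0\qquad\text{for every }q<\infty .
\tag{B1}
$$

We show by induction from the leaves that $\|\tilde\mu_{ij}-\mu_{ij}\|_{(p)}\to0$ for messages directed towards $o$. Let $U=\Pi_K\mathcal U_{ij}[F_i^K;(\tilde\mu_{ki})]$. The projections $\Pi_K$ are contractions for $\|\cdot\|_{2,\mathcal H}$ and converge strongly to the identity. Together with (A3), (B1), multilinearity and the induction hypothesis, this gives $\|U-\mu_{ij}\|_{2,\mathcal H}\to0$.

The error $R_dU-\mu_{ij}$ tends to zero in $L^2$ by (A1). It is bounded in $\|\cdot\|_{2,\mathcal H}$ by Lemma 1(iii). By interpolation it tends to zero in $\|\cdot\|_{2,H^{s'}}$. The Sobolev embedding $H^{s'}(\mathbb T^T)\subset L^p$ and (A2) complete the induction.

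Finally, (A4) gives $L^1$ convergence of the unnormalized marginal, whose integral tends to $Z>0$. ∎

For the remark on the order of limits, note that nothing is truncated once $d\ge(2K+1)^{T+1}$. The theorem of M. Riesz and Hölder's inequality then show, by the same induction, that all messages converge in every $L^q$ with $q<\infty$.

## Appendix C: Detailed calculation for Proposition 1

### 1. Message from a leaf

With $\eta_0=1$, the exact message is

$$
\sum_{h_{-1},\dots,h_{T-1}\ge0}\eta_{h_{-1}}^2\Big[\prod_{t=0}^{T-1}\eta_{h_t}\,(b_{h_{t-1}}a_{h_t})(w^t)\Big]\,b_{h_{T-1}}(w^T).
$$

By orthonormality, grouping terms according to $h_t$ gives the singular value decomposition at cut $t$, with singular values proportional to $\eta_{h_t}$. This stays true when the ranges of the other indices are restricted. The sweep therefore just imposes $h_t<2m$ for $t\ge0$. All scales $j\le m$ survive.

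### 2. Message from a middle node

Expand the product of the factors $f_{\rm mid}$. Let $q_t$ be the scale chosen in the transition from $t$ to $t+1$, with $q_t=0$ for the constant term.

The integral over $w^T$ forces $h_{T-1}=0$. If $q_t=0$, the integral over $w^t$ forces $h_{t-1}=h_t=0$. If $q_t=j\ge1$, it allows exactly

$$
(h_{t-1},h_t)=(0,0),\quad(0,j),\quad(j,0),
$$

with respective factors $\sigma_j$, $\eta_j$ and $\sigma_j\eta_j^{-2}\psi_j(x^t)$. Including the coefficients of the leaf message, each occurrence of $h_{t-1}=j$ thus carries a total factor $\sigma_j\psi_j(x^t)$.

Encode $(q_t,h_t)$ by a letter $\omega_t$. It is the *plain* letter $q_t$ if $h_t=0$, and the *starred* letter $j^*$ if $h_t=q_t=j\ge1$. Let $|\omega_t|=q_t$, and let $\omega_{-1}\in\{0,1^*,2^*,\dots\}$ encode $h_{-1}$. A word $\omega=(\omega_{-1},\dots,\omega_{T-1})$ is *admissible* if its last letter is plain and each $j^*$ is followed by $j$ or $j^*$.

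Put $\chi_{j^*}=\psi_j$, and $\chi=1$ on plain letters. Define

$$
\Phi_\omega=\prod_{t=0}^{T-1}a_{|\omega_t|}(z^t)\,b_{|\omega_t|}(z^{t+1})\,\chi_{\omega_{t-1}}(x^t),
$$

with the factor in $z^T$ replaced by $1$ in the conditioned case. Before its truncation, the message is

$$
\sum_{\omega\text{ admissible}}v(\omega_{-1})\prod_{t=0}^{T-1}W_t(\omega_{t-1},\omega_t)\ \Phi_\omega .
\tag{C1}
$$

Here $v(0)=1$ and $v(j^*)=\sigma_j$. For every plain letter $k$, the nonzero weights are

$$
W_t(k,0)=1,\qquad W_t(k,j)=W_t(k,j^*)=\sigma_j,\qquad W_t(j^*,j)=1,
$$

except that $W_t(k,j^*)=0$ when $t=T-1$ or $j\ge2m$. In particular, $W_t(j^*,j^*)=0$.

Fix a cut $t\le T-2$. The part of $\Phi_\omega$ on its left is indexed by $(\omega_{-1},\dots,\omega_{t-1},|\omega_t|)$, and the part on its right by $(\omega_t,\dots,\omega_{T-1})$. Each of these two families is orthonormal. Indeed, the functions of $z$ distinguish different sequences of scales. For equal scales, $\psi_j\perp1$ distinguishes different positions of the stars.

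The coefficient matrix at the cut is therefore block diagonal, with one block for each value of $|\omega_t|$.

### 3. The sweep

We show that the truncation at cut $t$ preserves the form (C1) and changes only $W_t$. Moreover, it keeps $W_t$ non-negative, keeps its plain rows equal to each other, and keeps $W_t(k,0)=1$.

*Left norms.* Let $\ell_u^2$ be the sum of the squared original weights of the prefixes $(\omega_{-1},\dots,\omega_u)$ that end in a plain letter. Set $\ell_{-2}=\ell_{-1}=1$. For prefixes ending in $j^*$, the corresponding sum is at most $\sigma_j^2\ell_{u-1}^2$, with equality for $j\le m$. With $S=\sum_j\sigma_j^2<0.003$,

$$
\ell_{u-1}^2\le\ell_u^2\le(1+S)\ell_{u-1}^2+S\ell_{u-2}^2\le(1+2S)\ell_{u-1}^2 .
$$

Hence $\lambda_t=\ell_{t-2}/\ell_{t-1}\in[0.99,1]$.

*Right norms.* Let $r_t(\omega_t)^2$ be the sum of $\prod_{u>t}W_u^2$ over all continuations of $\omega_t$, using the already truncated weights. At $t=T-1$, it equals $1$ on plain letters and $0$ on starred ones. Denote the common value on plain letters by $r_t$, and put $\rho_t^j=r_t(j^*)/r_t$. We prove by downward induction that, for $t\le T-2$,

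$$
3/4\le\rho_t^j\le1\quad(j\le m),\qquad\rho_t^j\le1\quad(j>m).
\tag{C2}
$$

*The cut $T-1$.* In the conditioned case the rank is one, and nothing changes. In the free case the functions $b_j(z^T)$ are orthonormal, so each scale gives one singular value. It equals $\ell_{T-2}$ for $j=0$, and lies between $\sigma_j\ell_{T-2}$ and $\sqrt2\,\sigma_j\ell_{T-2}$ otherwise. By (4) and $d\ge m+1$, only scales $j>m$ are removed.

*A cut $t\le T-2$.* Assume (C2) at $t$, and measure singular values in units of $\ell_{t-1}r_t$. Block $0$ has the single singular value $1$.

Block $j\ge1$ has two normalized right vectors, belonging to $\omega_t=j$ and $\omega_t=j^*$. Rows whose prefix ends in a plain letter are proportional to $(1,\rho_t^j)$. Rows whose prefix ends in $j^*$ are proportional to $(1,0)$. For $j\le m$, the block thus has the same singular values and right singular vectors as

$$
\sigma_j\begin{pmatrix}1&\rho_t^j\\ \lambda_t&0\end{pmatrix}.
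\tag{C3}
$$

Its larger singular value lies between the norm of the first column and the Frobenius norm, hence in $[1.4\,\sigma_j,\sqrt3\,\sigma_j]$. The determinant then places the smaller one in $[0.42\,\sigma_j,0.72\,\sigma_j]$. For $j>m$, the block has Frobenius norm at most $\sqrt3\,\sigma_j<\sigma_m$.

By (4), exactly $1+2(m-1)+1=2m$ singular values exceed $\sigma_m$. The truncation therefore keeps the blocks $j<m$ and removes the blocks $j>m$. It projects the rows of block $m$ onto the leading right singular vector $(\cos\theta,\sin\theta)$ of (C3). Writing $\rho=\rho_t^m$, one has

$$
\tan2\theta=\frac{2\rho}{1+\lambda_t^2-\rho^2}\in[1,2.05],\qquad0<\theta<\frac\pi4 .
$$

It follows that $\cos\theta>0.84$ and $\sin\theta\cos\theta>1/3$.

This projection acts on the vectors $(W_t(\omega,\omega')\,r_t(\omega'))_{\omega'}$, so it amounts to a change of $W_t$ with the stated properties. The row $(1,0)$ becomes $\cos\theta\,(\cos\theta,\sin\theta)$, which gives

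$$
W_t(m^*,m)=\cos^2\theta>\frac13,\qquad W_t(m^*,m^*)=\frac{\sin\theta\cos\theta}{\rho}>\frac13 .
\tag{C4}
$$

*Closing the induction.* The number $r_{t-1}(\omega)$ is the norm of the vector $(W_t(\omega,\omega')\,r_t(\omega'))_{\omega'}$ after truncation. A plain row has the entry $r_t$ at $\omega'=0$, and its other entries have total squared norm at most $2Sr_t^2$. Hence $0.99\le r_t/r_{t-1}\le1$.

Row $j^*$ has norm $r_t$ for $j<m$, norm $r_t\cos\theta$ for $j=m$, and norm at most $r_t$ for $j>m$. Since $0.84\cdot0.99>3/4$, (C2) holds at $t-1$. The same computation at $t=T-1$, with $\theta=0$, starts the induction.

*The long word.* Consider the word that starts with $\tau$ letters $m^*$, continues with $m$, and in the free case ends with $0$. By (C4) and $W_{T-1}(m^*,m)=W_{T-1}(m,0)=1$, its coefficient in the truncated message is at least $\sigma_m3^{-\tau}$. Its function $\Phi_\omega$ contains $\prod_{t=0}^{\tau-1}\psi_m(x^t)$ and does not depend on $z^T$. Its factor in each of $z^0,\dots,z^{T-1}$ is one of $a_m$, $b_m$ and $a_mb_m$.

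### 4. Marginal of the hub

The unnormalized estimate has integral one. To see this, integrate first over $x^T$, which removes the last hub factor. Each $z_k^{T-1}$ then occurs only in its own message, and its integral forces $\omega_{T-2}=\omega_{T-1}=0$. The messages no longer depend on $z_k^T$ or $x^{T-1}$, so the argument can be repeated. Only the words made entirely of zeros remain, and their coefficients equal one.

Now insert $\cos(2\pi x^T)$ and expand all messages and hub factors. Every function involved has non-negative Fourier coefficients, so every term is non-negative. Keep only the long word in each leg and the term of scale $m$ in each of the $T$ hub factors.

The coefficients of the words give at least $(\sigma_m3^{-\tau})^c$. The hub coefficients and the integrals over the $z_k^t$ give $(\eta_m5^{-c})^T$. Apart from the spikes, the remaining functions are:

- $\cos^2(\pi x^0)$, with mean $1/2$;
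- $\cos(2\pi x^t)\cos^2(\pi x^t)$ for $0<t<T$, each with mean $1/4$;
- $\cos^2(2\pi x^T)$, with mean $1/2$.

By positivity of the Fourier coefficients, replacing these functions by their means can only decrease the integral. The integrals over $\overline x$ thus give at least $4^{-T}(\int\psi_m^c)^\tau$. Multiplying the three contributions proves (7). ∎

## Appendix D: Parameters used in the lower bounds

*Proof of Theorem 2.* Set $n_1=9$ and

$$
\eta_j=\delta e^{-n_j},\qquad L_j=\lceil e^{1/\eta_j}\rceil,\qquad\sigma_j=\eta_j^3(1+L_j)^{-s},
$$

and let $n_{j+1}$ be the first power of nine above $L_j$. Then (4) holds and $L_j\ge4n_j$.

One has $\|\psi_j\|_{H^s}\le(1+L_j)^s$ and $\|\psi_j^{(r)}\|_\infty\le(2\pi L_j)^r\sqrt{2L_j}$. Consequently, the term of scale $j$ in any of the densities has:

- sup norm at most $9\eta_j$;
- $H^s$ norm $O(\eta_jn_j^s)$ in each variable, uniformly in the others;
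- $C^r$ norm $O(\eta_jn_j^r)$ for $r\le s-1/2$.

These bounds are summable, and $9\sum_j\eta_j<\delta$. This proves the claims on the densities.

For $K=L_M$ with $M\ge m$, the projection of the weights keeps the scales $j\le M$ intact and removes all others. The messages directed towards the hub then have frequencies at most $\max(4n_M,L_M)=K$, so $\Pi_K$ does not alter them. The run thus coincides with the run at $K=\infty$ on the model with $M$ scales. Hence (7) holds for every $K$ in the statement.

By (5) and $\eta_m\ge1/\log L_m$, the right side of (7) is, for large $m$, at least

$$
C\,(\log L_m)^{-T-3c}\,L_m^{\,c\,[\tau(1/2-1/c)-s]},
$$

with $C>0$ independent of $m$. This diverges in both cases. ∎

*Proof of Theorem 3(b).* Use a single scale, with $n_1=9$, $L_1=T$, $\sigma_1=T^{-\gamma T-1}$, and $\eta_1$ a small constant depending on $\xi$ and $B$. Since $\sigma_1\eta_1^{-2}\sqrt T\,e^{\xi T}\to0$, the free dynamics belongs to $\mathcal A(\xi,B)$ for large $T$.

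At $d=2$ the leaf messages are exact. By (C3), the sweep of a middle message discards at most one singular value per cut, and it is smaller than $\sigma_1$ times the largest one. By Lemma 1(i), the relative error is at most $\sqrt T\sigma_1\le T^{-\gamma T}$.

By (5) and (7), the estimate of $\langle\cos2\pi x_o^T\rangle$ is at least $T^{c(\gamma_o-\gamma)T}e^{-O(T)}$. The true value lies in $[-1,1]$. ∎

## Appendix E: Propagation of truncation errors

**Lemma 2.** *Fix a tree, $p\ge p_o$, $B$ and $C_0$, and take $K=\infty$. Suppose that $B^{-1}\le f_i^t\le B$ and $\|F_i\|_{\infty,\mathcal H}\le C_0^T$. Suppose also that each compression changes its input $U$ by at most $\kappa\|U\|_{2,\mathcal H}$ in the norm $\|\cdot\|_{(p)}$. Then there is $C$, independent of $T$, such that $\|\tilde P_o-P_o\|_1\le C^T\kappa$ whenever $C^T\kappa\le1$.*

*Proof.* The constant $C$ is enlarged finitely many times below. Exact messages are bounded by $B^{N(T+1)}$. Suppose that the incoming messages have errors at most $C^T\kappa\le1$ in $\|\cdot\|_{(p)}$.

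By (A3) with $q=\infty$, the input of the next compression satisfies $\|U\|_{2,\mathcal H}\le C^T$. By (A3) with $L^p$ in place of $\mathcal H$, multilinearity and (A2), it also satisfies $\|U-\mu_{ij}\|_{(p)}\le C^T\kappa$. The outgoing error is therefore at most $C^T\kappa$.

At $o$, apply (A4) and normalize using $Z\ge B^{-N(T+1)}$. ∎

*Proof of Theorem 3(a).* Take $p=p_o$ and

$$
\|g\|_{\mathcal H}^2=\sum_{\overline\alpha}\sum_te^{2\xi|\alpha_t|}|\hat g_{\overline\alpha}|^2 .
$$

Then $\|F_i\|_{\infty,\mathcal H}\le\sqrt TB^{T+1}$. The error $E=U-RU$ of a sweep satisfies $\|E\|_2\le T^{-\gamma T}\|U\|_{2,\mathcal H}$. By Lemma 1(iii), it also satisfies $\|E\|_{2,\mathcal H}\le2\|U\|_{2,\mathcal H}$.

A function with $M$ Fourier modes obeys $\|g\|_\infty\le\sqrt M\|g\|_2$, hence $\|g\|_p\le M^{\gamma_o}\|g\|_2$. Split $E$ into the part with $\max_t|\alpha_t|\le L$ and the shells $\max_t|\alpha_t|=k>L$. By (A2),

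$$
\|E\|_{(p)}\le\Big[(2L+1)^{\gamma_oT}\,T^{-\gamma T}+2\sum_{k>L}(2k+1)^{\gamma_oT}e^{-\xi k}\Big]\|U\|_{2,\mathcal H}.
$$

For $L=\lceil T\log^2T\rceil$, the first term is $T^{-(\gamma-\gamma_o+o(1))T}$ and the second is $O(e^{-\xi L/2})$. Both decay faster than any exponential in $T$, and Lemma 2 concludes the proof. ∎

*Proof of Theorem 4.* The sharp Sobolev inequality on the circle [16] states that, for $2<p<\infty$,

$$
\|g\|_p^2\le\sum_\alpha\beta_{|\alpha|}|\hat g_\alpha|^2,\qquad\beta_k=\prod_{l=0}^{k-1}\frac{l+1-1/p}{l+1/p}.
$$

Since $\beta_0=1$ and

$$
\frac{\beta_{k+1}}{\beta_k}=1+\frac{p-2}{1+pk}\le1+\frac{p-2}{1+(p-2)k},
$$

induction gives $\beta_k\le1+(p-2)k$. In one variable, $\mathcal W^{-1}$ is therefore a contraction from $L^2$ to $L^p$. Applying this one variable at a time, and exchanging norms by Minkowski's inequality, gives the same on $\mathbb T^T$. With (A2),

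$$
\|\mu\|_{(p)}\le\|\mathcal W\mu\|_2 .
\tag{E1}
$$

Part (a) follows from (E1) and Lemma 1(i).

For the other parts, take $\|g\|_{\mathcal H}=\|\mathcal Wg\|_2$. This norm is multiplicative on tensor products, and in one variable it is equivalent to the $H^{1/2}$ norm. Hence (B1) holds for $1/2$-regular models.

Argue by induction as in Appendix B. If the incoming messages converge in $\|\cdot\|_{(p)}$, the input $U$ of the compression satisfies $\mathcal WU\to\mathcal W\mu_{ij}$ in $L^2$. By (A1), $R_d\mathcal WU\to\mathcal W\mu_{ij}$ in $L^2$. By (E1), the outgoing message converges in $\|\cdot\|_{(p)}$. Then (A4) proves (b).

On $\mathcal S(B)$ one has $\|F_i\|_{\infty,\mathcal H}\le B(\sqrt p\,B)^T$. By (E1), Lemma 2 applies with $\kappa=\varepsilon$, which proves (c). ∎

## References

[1] F. Florio and A. Braunstein, *Matrix-Product Belief Propagation for continuous-state-space variables*, arXiv:2605.14522 (2026).

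[2] I. Neri and D. Bollé, *The cavity approach to parallel dynamics of Ising spins on a graph*, J. Stat. Mech. P08009 (2009).

[3] F. Altarelli, A. Braunstein, L. Dall'Asta and R. Zecchina, *Large deviations of cascade processes on graphs*, Phys. Rev. E **87**, 062115 (2013).

[4] T. Barthel, C. De Bacco and S. Franz, *Matrix product algorithm for stochastic dynamics on networks applied to nonequilibrium Glauber dynamics*, Phys. Rev. E **97**, 010104 (2018).

[5] S. Crotti and A. Braunstein, *Matrix Product Belief Propagation for reweighted stochastic dynamics over graphs*, Proc. Natl. Acad. Sci. USA **120** (2023), arXiv:2303.17403.

[6] N. Noorshams and M. J. Wainwright, *Belief propagation for continuous state spaces: stochastic message-passing with quantitative guarantees*, arXiv:1212.3850.

[7] I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput. **33**, 2295 (2011).

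[8] D. Bigoni, A. P. Engsig-Karup and Y. M. Marzouk, *Spectral tensor-train decomposition*, arXiv:1405.5713.

[9] M. Griebel, H. Harbrecht and R. Schneider, *Low-rank approximation of continuous functions in Sobolev spaces with dominating mixed smoothness*, arXiv:2203.04100.

[10] A. Uschmajew, *Regularity of tensor product approximations to square integrable functions*, Constr. Approx. **34**, 371 (2011).

[11] W. Hackbusch, *$L^\infty$ estimation of tensor truncations*, Numer. Math. **125**, 419 (2013).

[12] S. Jeong and A. Townsend, *Extending Mercer's expansion to indefinite and asymmetric kernels*, arXiv:2409.16453.

[13] V. N. Temlyakov, *Greedy algorithm and $m$-term trigonometric approximation*, Constr. Approx. **14**, 569 (1998).

[14] K. Temme and F. Verstraete, *Stochastic matrix product states*, Phys. Rev. Lett. **104**, 210502 (2010).

[15] M. Ali and A. Nouy, *Singular value decomposition in Sobolev spaces*, Parts I and II, arXiv:1809.11001 and arXiv:1912.11293.

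[16] W. Beckner, *Sharp Sobolev inequalities on the sphere and the Moser–Trudinger inequality*, Ann. Math. **138**, 213 (1993); in dual form, E. H. Lieb, *Sharp constants in the Hardy–Littlewood–Sobolev and related inequalities*, Ann. Math. **118**, 349 (1983).

[17] L. Grafakos, *Classical Fourier Analysis*, 3rd ed. (Springer, 2014).
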